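\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gw}{gw}

\title{Near-Tight Bounds for Online Convex Optimization with\\ Adversarial Constraints in Every Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained online convex optimization (COCO), a learner acts and only then sees the convex cost and the convex constraint of the round. It is judged by its regret and its cumulative constraint violation (CCV). Sinha and Vaze obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ CCV. This is nearly optimal on a high-dimensional Euclidean ball, but it does not tell us what is possible on a given decision set. We settle that question, up to logarithmic factors, for every compact convex set in $\mathbb R^d$ and every choice of norms. Let $R_T$ be the minimax regret when there are no constraints, and let $V_T$ be the minimax CCV when there are no costs. We give a single policy with regret at most $7R_T$ and CCV $O(V_T\log T\log^2\min\{d,T\})$, and we show that the factor $\log T$ cannot be removed. In the Euclidean setting, the regret stays $O(\sqrt T)$ with no dependence on $d$. The CCV drops to $O(\sqrt{\log d}\,\log^3T)$ on the simplex, and to the optimal order $T^{1/2-\alpha}(\log T)^{1/2+\alpha}$ on high-dimensional ellipsoids with semi-axes $i^{-\alpha}$, $0\le\alpha<1/2$. The policy follows the regularized leader, with a bounded barrier built from martingales.
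\end{abstract}

\section{Introduction}\label{intro}

We study Constrained Online Convex Optimization (COCO). On each of $T$ rounds, a learner picks a point of a convex set $\X\subset\mathbb R^d$, and an adversary answers with a convex cost and a convex constraint. The learner wants small regret against the best point that satisfies all the constraints. It also wants a small cumulative constraint violation (CCV).

For $G$-Lipschitz functions on a set of Euclidean diameter $D$, the main theorem of \citet{sv24} gives
\begin{equation}\label{sv-bound}
\Reg_t\le 2GD(\sqrt t+1)\quad\forall t\le T,\qquad \CCV_T=O(GD\sqrt T\log T).
\end{equation}
Later work removed the logarithm at the price of factors depending on $d$ \citep{ss26,sc26}, and reached $O(T^{1/3})$ CCV in the plane \citep{bmv26}. Table~\ref{comp-table} in the Appendix collects these results.

These worst-case bounds see $\X$ only through its diameter and dimension, so they treat a simplex, a thin ellipsoid and a ball alike. On a given set there are two obvious obstructions. No policy can guarantee less regret than the minimax regret $R_T$ of the problem without constraints. No policy can guarantee less violation than the minimax CCV $V_T$ of the problem without costs. The second number is often far smaller than the first: on the simplex, $R_T$ has order $\sqrt T$, while $V_T$ is polylogarithmic. Can one policy approach both numbers at once, whatever the set?

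We show that it can. Our contributions are as follows.
\begin{enumerate}
\item For every compact convex $\X$, and any two norms in which the costs and the constraints are Lipschitz, we give a deterministic policy with
\[
\Reg_T\le 7R_T,\qquad \CCV_T=O\big(V_T\log T\,\log^2\min\{d,T\}\big)
\]
(Theorem~\ref{main}). The constants are absolute. Up to logarithmic factors, the best CCV compatible with optimal regret is thus determined by the sequential fat-shattering dimension of $\X$.
\item In the setting of \eqref{sv-bound}, we keep the regret bound and bound the CCV by the entropy numbers of $\X$ (Corollary~\ref{euclid}). The bound is never worse than $O(GD\sqrt{T\log T})$. It is logarithmic in $T$ for fixed $d$. On a polytope with $N$ vertices it is $O(GD\sqrt{\log N}\log^3T)$, in any dimension.
\item We prove lower bounds for all policies with regret at most $T^\beta$, $\beta<1$ (Theorem~\ref{lower}). They match our CCV up to constants on ellipsoids and on cubes. They also show that a factor $\log T$ over $V_T$ is unavoidable in general.
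\end{enumerate}
These results concern attainable rates. Unlike the policy of \citet{sv24}, ours is not claimed to be computationally efficient.

\section{Related Work}

The bound \eqref{sv-bound} improved on the $O(T^{3/4})$ CCV of \citet{guo22}. \citet{sv25} trade regret for violation, obtaining $\tilde O(\sqrt{dT}+T^\beta)$ regret and $\tilde O(dT^{1-\beta})$ CCV. \citet{vs25} project onto the current feasible set and bound the CCV in terms of the revealed constraints. \citet{bmv26} show that this policy has $O(T^{1/3})$ CCV when $d=2$. \citet{ss26} obtain $O(\sqrt T)$ CCV with a constant depending on $d$. \citet{sc26} bound both regret and CCV by $O(GD\sqrt T)$ times the competitive ratio of nested convex body chasing, which is $\Theta(\sqrt d)$ \citep{clw26}.

Without costs, the problem is close to realizable online regression. For that problem, \citet{dg22} give a proper learner whose loss is bounded, up to logarithmic factors, in terms of the sequential fat-shattering dimension of \citet{rst15}. \citet{bgmm26} use the same dimension to study first-order oracle complexity, and \citet{mg26} chase nested bodies with different norms for the domain and the movement. Our concern is to attain the cost-free rate while also keeping minimax regret against an unrelated sequence of costs.

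Several ingredients are borrowed. The exponential Lyapunov function, and the way both guarantees are read off from one regret decomposition inequality, come from \citet{sv24}. Building a regularizer from martingales goes back to \citet{pisier75} and, in online learning, to \citet{sst11}; see \citet{gsj24} for regularizers that are optimal up to a constant. Lemma~\ref{range-B} combines sequential symmetrization \citep{rst15} with the experts that \citet{bps09} derive from the algorithm of \citet{littlestone88}. The potential in Lemma~\ref{volume} is the entropic barrier of \citet{be15}, up to sign. Our lower bound uses a stop-or-continue adversary, as \citet{sc26} do for movement costs. The main new ingredient is the barrier \eqref{def-AB}, together with the bound on its range.

\section{Problem formulation}

Let $\X\subset\mathbb R^d$ be compact and convex, with more than one point. Fix two norms $\|\cdot\|_f$ and $\|\cdot\|_g$, and let $D_f$ and $D_g$ be the diameters of $\X$ in these norms. We call the triple $(\X,\|\cdot\|_f,\|\cdot\|_g)$ the \emph{geometry}. The symbol $\dist$ always refers to $\|\cdot\|_g$.

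The policy knows the geometry and the horizon $T$. On round $t$ it plays $x_t\in\X$. The adversary sees $x_t$ and reveals convex functions $f_t,g_t:\X\to\mathbb R$, where $f_t$ is $1$-Lipschitz in $\|\cdot\|_f$ and $g_t$ is $1$-Lipschitz in $\|\cdot\|_g$. The \emph{Euclidean setting} of \eqref{sv-bound} is the case $\|\cdot\|_f=\|\cdot\|_g=G\|\cdot\|_2$, in which $D_f=D_g=GD$. Put
\[
K_0=\X,\qquad K_t=\{x\in K_{t-1}:g_t(x)\le0\},
\]
and assume that $K_T\neq\emptyset$. With $y^+=\max\{y,0\}$, the performance measures are
\[
\Reg_t=\sup_{u\in K_t}\sum_{\tau=1}^t\big(f_\tau(x_\tau)-f_\tau(u)\big),\qquad
\CCV_T=\sum_{t=1}^T\big(g_t(x_t)\big)^+ .
\]
Since $K_t\supseteq K_T$, a bound on $\Reg_t$ covers every comparator that is feasible on all $T$ rounds.

Our two benchmarks are
\[
R_T=\inf_{\text{policies}}\ \sup_{\text{inputs with all }g_t\equiv0}\Reg_T,\qquad
V_T=\inf_{\text{policies}}\ \sup_{\text{inputs with all }f_t\equiv0}\CCV_T .
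\]
Every COCO policy has worst-case regret at least $R_T$ and worst-case CCV at least $V_T$. In asymptotic statements we assume $d,T\ge2$.

\paragraph{Note:} We consider deterministic policies. A randomized policy can be replaced by the one that plays its mean action. By Jensen's inequality, this increases neither the expected regret nor the expected CCV on any fixed input. Hence our lower bounds also hold for randomized policies, in expectation.

\section{Near-Optimal Regret and Constraint Violation Bounds in Every Geometry}

\subsection{Overview of the technique}

If costs and constraints are fed to one regret minimizer, the CCV inherits the rate of that minimizer. We instead give each objective its own regularizer. The one for the constraints is a bounded concave function $B(K,\cdot)$ on the current feasible set $K$, which we call the barrier. When a new constraint cuts off the current action, the barrier drops in proportion to the depth of the cut. The weight on the barrier grows exponentially with the violation so far. The resulting CCV is about $\log T$ times the range of $B$, and the barrier adds only a constant to the regret bound. The main work is to show that the range of $B$ is not much larger than $V_T$.

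\subsection{Preliminaries}

\paragraph{Sequential fat-shattering:} A \emph{test} is an affine function $h:\mathbb R^d\to\mathbb R$ that is $1$-Lipschitz in $\|\cdot\|_g$. Consider a complete binary tree with a test at each internal node. For $s>0$, a set $P\subseteq\X$ \emph{$s$-shatters} the tree if every root-to-leaf path has a witness $z\in P$, meaning that $h(z)\le0$ at each node where the path turns left and $h(z)\ge s$ at each node where it turns right.

Let $\fat_s(P)$ be the supremum of the depths of such trees, with $\fat_s(\emptyset)=-1$. If $0\le\fat_s(P)<\infty$, then every test $h$ satisfies
\begin{equation}\label{soa}
\min\big\{\fat_s(P\cap\{h\le0\}),\ \fat_s(P\cap\{h\ge s\})\big\}\le\fat_s(P)-1,
\end{equation}
since otherwise two shattered trees could be joined under $h$ to give a deeper one. We write $\fat(s)=\fat_s(\X)$, and note that $\fat(s)=0$ for $s>D_g$. Define
\[
\Gamma_T=\sup_{s>0}\ s\cdot\min\{T,\fat(s)\}.
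\]

\begin{lemma}\label{basic}
We have $D_g\le\Gamma_T\le2V_T$ and $D_f/2\le R_T\le TD_f$.
\end{lemma}
\begin{proof}
Two points at distance $D_g$, and a norming functional of their difference, show that $\fat(D_g)\ge1$. Hence $\Gamma_T\ge D_g$.

Next, let the adversary walk down an $s$-shattered tree of depth $m\le T$. At a node with test $h$, if $h(x_t)\ge s/2$, it reveals $g_t=h$ and turns left. Otherwise it reveals $g_t=s-h$ and turns right. After round $m$ it reveals zero functions. The witness of the path is feasible and $\CCV_T\ge ms/2$. Hence $\Gamma_T\le 2V_T$.

Finally, let $a$ be a linear functional that is $1$-Lipschitz in $\|\cdot\|_f$ and whose range on $\X$ has length $D_f$. One of the costs $f_1=\pm a$, followed by zero costs, forces regret at least $D_f/2$. The bound $R_T\le TD_f$ follows from the Lipschitz condition.
\end{proof}

\paragraph{Martingale trees:} A \emph{martingale tree} in a convex set $K$ is a finite rooted tree with a point $z_v\in K$ at each node $v$. Each internal node has a probability distribution on its children, under which the mean of the children's points is $z_v$. These distributions define a random path from the root to a leaf. Let $C_v$ be the convex hull of the points at the leaves of the subtree of $v$. Then $z_v\in C_v$, and $C_w\subseteq C_v$ for each child $w$ of $v$. We give the edge from $v$ to $w$
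\[
\text{the \emph{length}}\quad l_w=\|z_w-z_v\|_f\qquad\text{and the \emph{cut depth}}\quad c_w=\dist(z_v,C_w).
\]
For thresholds $\delta,\gamma\ge0$, define
\begin{equation}\label{def-AB}
A(x)=\sup\ \E\sum_{w}(l_w-\delta)^+,\qquad B(K,x)=\sup\ \E\sum_{w}(c_w-\gamma)^+ .
\end{equation}
The sums run over the edges of the random path. The suprema run over martingale trees with root point $x$, lying in $\X$ for $A$ and in $K$ for $B$. Both functions are nonnegative. Put
\[
W(\gamma)=\sup_{x\in\X}B(\X,x),
\]
so that $B(K,x)\le W(\gamma)$ for all $K\subseteq\X$. The function $W$ is non-increasing, $W(D_g)=0$, and $W(0)$ is finite by Lemma~\ref{volume} below.

\begin{lemma}\label{glue}
Let $K'\subseteq K\subseteq\X$ be convex. Let $x\in K$, $y\in K'$, $\theta\in(0,1)$ and $z=(1-\theta)x+\theta y$. Then
\begin{align}
A(z)&\ge(1-\theta)A(x)+\theta A(y)+\theta\big((1-\theta)\|x-y\|_f-\delta\big),\label{glue-A}\\
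B(K,z)&\ge(1-\theta)B(K,x)+\theta B(K',y)+\theta\big(\dist(z,K')-\gamma\big)^+.\label{glue-B}
\end{align}
\end{lemma}
\begin{proof}
Join a tree rooted at $x$ and a tree rooted at $y$ under a new root $z$, with probabilities $1-\theta$ and $\theta$. The edge to $y$ has length $(1-\theta)\|x-y\|_f$. If the second tree lies in $K'$, this edge has cut depth at least $\dist(z,K')$. The edge to $x$ contributes a nonnegative amount. Now take suprema over the two trees.
\end{proof}

\subsection{Design and Analysis of the Algorithm}

\subsubsection{The surrogate objective}

Let $0\le r_1\le r_2\le\cdots\le r_{T+1}$ be bounded functions on $\X$, and let $H_t=r_t+\sum_{\tau<t}f_\tau$. We require numbers $\delta_t\ge0$ such that, for all $t\le T$, $x,y\in\X$ and $\theta\in(0,1)$,
\begin{equation}\label{stable}
H_t\big((1-\theta)x+\theta y\big)\le(1-\theta)H_t(x)+\theta H_t(y)-\theta\big((1-\theta)\|x-y\|_f-\delta_t\big).
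\end{equation}
Suitable regularizers $r_t$ are chosen in Section~\ref{analysis}. We write
\[
U_t=\sup_{\X}r_{t+1}+\sum_{\tau=1}^t\delta_\tau .
\]

Fix a tolerance $\gamma\ge0$. Set $\overline W=D_g+W(\gamma)$, and normalize the barrier as $b=B/\overline W\in[0,1]$. We track the violation in excess of the tolerance, and pass it through an exponential Lyapunov function:
\[
Q(t)=\sum_{\tau=1}^t\big(g_\tau(x_\tau)-\gamma\big)^+,\qquad
\Phi(q)=\frac{D_f}{8}\exp\Big(\frac{q}{3\overline W}\Big),\qquad \lambda_t=\Phi(Q(t-1)).
\]
The surrogate objective of round $t$ is
\begin{equation}\label{surrogate}
F_t(x)=H_t(x)-\lambda_t\,b(K_{t-1},x),\qquad x\in K_{t-1}.
\end{equation}
It is bounded, and we denote its infimum by $F_t^\star$. Algorithm~\ref{alg} plays an approximate minimizer, so the infimum need not be attained.

\begin{algorithm}[ht]
\caption{Regularized leader with a martingale barrier}\label{alg}
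\begin{algorithmic}[1]
\STATE {\bfseries Input:} the geometry and the horizon $T$.
\STATE {\bfseries Parameters:} a tolerance $\gamma\ge0$ and regularizers $r_t$ satisfying \eqref{stable}.
\STATE {\bfseries Initialization:} $K_0=\X$, $Q(0)=0$.
\FOR{$t=1:T$}
\STATE Set $\lambda_t=\Phi(Q(t-1))$, $\ \theta_t=\dfrac{D_f}{8T(D_f+\lambda_t)}$ and $\eta_t=\dfrac{\theta_tD_f}{8T}$.
\STATE Play any $x_t\in K_{t-1}$ with $F_t(x_t)\le F_t^\star+\eta_t$, where $F_t$ is given by \eqref{surrogate}.
\STATE Observe $f_t$ and $g_t$, and update $K_t$ and $Q(t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{The Regret Decomposition Inequality}

Fix a round $t$, write $\theta=\theta_t$, and let $q_t=(g_t(x_t)-\gamma)^+/\overline W$. Since $g_t\le0$ on $K_t$, we have $g_t(x_t)\le\dist(x_t,K_t)\le D_g$, and so $q_t\in[0,1]$.

Take any $y\in K_t$, and let $z=(1-\theta)x_t+\theta y\in K_{t-1}$. Then $\dist(z,K_t)\ge g_t(x_t)-\theta D_g$. Hence \eqref{glue-B} and \eqref{stable} give
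\begin{align*}
b(K_{t-1},z)&\ge(1-\theta)\,b(K_{t-1},x_t)+\theta\,b(K_t,y)+\theta(q_t-\theta),\\
H_t(z)&\le(1-\theta)H_t(x_t)+\theta H_t(y)-\theta\big(\|x_t-y\|_f-\theta D_f-\delta_t\big).
\end{align*}
We insert both bounds into $F_t(x_t)-\eta_t\le F_t(z)$, subtract $(1-\theta)F_t(x_t)$, and divide by $\theta$. The error terms add up to $\theta(D_f+\lambda_t)+\eta_t/\theta=D_f/(4T)$, so
\begin{equation}\label{one-step}
H_t(y)-\lambda_tb(K_t,y)\ \ge\ F_t^\star+\|x_t-y\|_f-\delta_t+\lambda_tq_t-\frac{D_f}{4T}.
\end{equation}
Since $r_{t+1}\ge r_t$, $\lambda_{t+1}\ge\lambda_t$ and $b\le1$, we also have
\[
F_{t+1}(y)\ge H_t(y)-\lambda_tb(K_t,y)+f_t(y)-(\lambda_{t+1}-\lambda_t).
\]
The Lipschitz condition gives $f_t(y)+\|x_t-y\|_f\ge f_t(x_t)$. Moreover, $\lambda_{t+1}-\lambda_t=\lambda_t(e^{q_t/3}-1)\le\lambda_tq_t/2$, because $q_t\in[0,1]$. Combining these facts with \eqref{one-step}, and taking the infimum over $y\in K_t$, we get
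\[
F_{t+1}^\star\ge F_t^\star+f_t(x_t)-\delta_t+(\lambda_{t+1}-\lambda_t)-\frac{D_f}{4T}.
\]
Now sum over the first $t$ rounds. At the start, $F_1^\star\ge-\lambda_1=-D_f/8$. At the end, $F_{t+1}^\star\le r_{t+1}(u)+\sum_{\tau\le t}f_\tau(u)$ for every $u\in K_t$, because $b\ge0$. This yields the regret decomposition inequality
\begin{equation}\label{decomp}
\Phi(Q(t))+\Reg_t\le U_t+\frac{D_f}{2},\qquad 1\le t\le T.
\end{equation}

\subsubsection{Analysis}\label{analysis}

It remains to bound the ranges of $A$ and $B$. Both proofs use the following construction.

\paragraph{Ghost edges:} Fix a martingale tree. By appending edges that repeat a point, we may assume that all leaves are at the same level. We generate the random path as follows. At the current node $v$, draw two children $w^0,w^1$ independently from the distribution at $v$. Then toss a fair coin to name one draw the \emph{real} child $w$ and the other the \emph{ghost} child $w'$. The path continues from $w$. Let $Z$ be the point at the final leaf. Given the earlier steps, $w$ and $w'$ are independent and identically distributed, and
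\begin{equation}\label{ghost}
\E[Z\mid\text{earlier steps},w,w']=z_w,\qquad \E[Z\mid\text{earlier steps},w']=z_v .
\end{equation}

\paragraph{Bounding the Regret:} Since $\Phi\ge0$, inequality \eqref{decomp} gives $\Reg_t\le U_t+D_f/2$. The next lemma supplies a regularizer for any geometry.

\begin{lemma}\label{range-A}
If $\delta=4R_T/T$, then $A\le2R_T$ on $\X$.
\end{lemma}
\begin{proof}
Fix $R>R_T$ and a policy with regret at most $R$ for the problem without constraints. Its regret on shorter inputs is also at most $R$, since they can be padded with zero costs. If we restart it every $T$ rounds, its regret on any $n$ costs is at most $R(1+n/T)$.

Fix a martingale tree, and call an edge \emph{long} if $l_w>\delta$. For a long edge from $v$ to $w$, choose a linear functional $a_w$ that is $1$-Lipschitz in $\|\cdot\|_f$ and has $a_w(z_v-z_w)=l_w$. For other edges, let $a_w=0$. Let $N$ and $N'$ count the long real edges and the long ghost edges, so that $\E N=\E N'$.

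At each step put $\ell=(a_w-a_{w'})/2$. Feed the cost $\ell$ to the restarted policy if at least one of the two edges is long; otherwise $\ell=0$. Let $y$ be the action that the policy has ready before the step. Its regret against $Z$ satisfies
\[
\sum_{\text{steps}}\ell(y-Z)\le R\Big(1+\frac{N+N'}{T}\Big).
\]
Condition on the earlier steps, which determine $y$ and $v$. The functional $\ell$ has mean zero, so we may replace $y$ by $z_v$ inside the expectation. By \eqref{ghost},
\[
\E\,\ell(y-Z)=\tfrac12\E\,a_w(z_v-Z)-\tfrac12\E\,a_{w'}(z_v-Z)=\tfrac12\E\big[l_w\mathbf 1\{l_w>\delta\}\big].
\]
Summing over the steps and letting $R\downarrow R_T$, we find $\E\sum_wl_w\mathbf 1\{l_w>\delta\}\le2R_T+\delta\,\E N$. This is the same as $\E\sum_w(l_w-\delta)^+\le2R_T$.
\end{proof}

We use three choices of regularizers.
\begin{enumerate}
\item[(R1)] \emph{Any geometry.} Take $\delta_t=\delta=4R_T/T$ and $r_t=2R_T-A$. By Lemma~\ref{range-A}, $0\le r_t\le2R_T$. Condition \eqref{stable} follows from \eqref{glue-A} and the convexity of the costs. Thus $U_t\le6R_T$, and Lemma~\ref{basic} gives $\Reg_t\le7R_T$.
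\item[(R2)] \emph{The norm $\|\cdot\|_f=G\|\cdot\|_2$.} If $H_t$ is $\sigma$-strongly convex in $\|\cdot\|_f$, then \eqref{stable} holds with $\delta_t=1/(2\sigma)$, because $\sigma u^2/2\ge u-1/(2\sigma)$ for all real $u$. Fix $x_0\in\X$ and take $r_t(x)=\frac GD\sqrt{t/2}\,\|x-x_0\|_2^2$. Then $\sigma=\sqrt{2t}/(GD)$, and
\[
U_t\le GD\sqrt{(t+1)/2}+GD\sqrt{t/2}\le GD(\sqrt{2t}+1).
\]
\item[(R3)] \emph{The same norm, with costs that are $\mu$-strongly convex in $\|\cdot\|_2$.} Take $r_t=0$. Any convex $H_t$ satisfies \eqref{stable} with $\delta_t=GD$. For $t\ge2$, it also holds with $\delta_t=G^2/(2\mu(t-1))$, as in (R2). Using the smaller value gives $U_t\le GD+\frac{G^2}{2\mu}(1+\ln t)$.
\end{enumerate}
In all three cases, $U_T\le6TD_f$.

\paragraph{Bounding the CCV:} The Lipschitz condition gives $\Reg_T\ge-TD_f$. Hence \eqref{decomp} implies $\Phi(Q(T))\le\frac{15}{2}TD_f$, that is, $Q(T)\le3\overline W\ln(60T)$. Since $\CCV_T\le\gamma T+Q(T)$, we conclude that
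\begin{equation}\label{ccv-W}
\CCV_T\le\gamma T+3\big(D_g+W(\gamma)\big)\ln(60T).
\end{equation}
The next lemma is the central estimate. It says that a martingale can be cut off from its own future many times only if $\X$ shatters deep trees.

\begin{lemma}\label{range-B}
Let $\gamma>0$ and $s_j=2^{j-1}\gamma$. Then
\[
W(\gamma)\le8\sum_{j\ge0}(j+2)\,s_j\fat(s_j).
\]
\end{lemma}
\begin{proof}
We may assume that the right side is finite. Fix a martingale tree in $\X$, and call an edge \emph{deep} if $c_w>\gamma$. For a deep edge from $v$ to $w$, the Hahn--Banach theorem gives a test $h_w$ with $h_w\le0$ on $C_w$ and $h_w(z_v)=c_w$. Let $N$ and $N'$ count the deep real edges and the deep ghost edges, and put
\[
S=\E\sum_{\text{deep real }w}c_w .
\]
Then $S$ is finite and $\gamma\,\E N'=\gamma\,\E N\le S$. It suffices to bound $S$.

\emph{Step 1: passing to the ghosts.} Every deep real edge has $h_w(Z)\le0$, because $Z\in C_w$. For a deep ghost edge, \eqref{ghost} shows that $h_{w'}(Z)$ has conditional mean $h_{w'}(z_v)=c_{w'}$. Hence
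\[
S=\E\sum_{\text{deep ghost }w'}h_{w'}(Z).
\]
Every real number $u$ satisfies $u\le s_0+\sum_{j\ge0}s_j\mathbf 1\{u\ge s_j\}$. So, if $Y(s)$ counts the deep ghost edges with $h_{w'}(Z)\ge s$, then
\begin{equation}\label{layers}
S\le\frac\gamma2\,\E N+\sum_{j\ge0}s_j\,\E Y(s_j).
\end{equation}

\emph{Step 2: a single scale.} Fix $s$ with $m=\fat(s)<\infty$, and fix $\rho\in(0,1/2]$. We claim that
\begin{equation}\label{one-scale}
\E Y(s)\le m\log_2(1/\rho)+4\rho\,\E N .
\end{equation}
To prove this, we bet on the coins with the help of a randomized labeller. At each step, before the coin is tossed, the labeller gives a label in $\{0,1\}$ to the draw $w^0$ and then to the draw $w^1$. A draw whose edge is not deep gets the label $0$. The labeller keeps a set $P$, initially $\X$. For a deep draw with test $h$, it forms
\[
P^0=P\cap\{h\le0\},\qquad P^1=P\cap\{h\ge s\}.
\]
Its \emph{default} label is the $i$ that maximizes $\fat_s(P^i)$, with ties going to $0$. With probability $1-\rho$, it outputs $i$ and keeps $P$. With probability $\rho$ it \emph{flips}: it outputs $1-i$ and replaces $P$ by $P^{1-i}$. The decisions to flip are independent of each other and of all draws and coins. Define
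\[
\Pi=\prod_{\text{steps}}\big(1+\text{label of the ghost draw}-\text{label of the real draw}\big).
\]
Each factor is nonnegative. It has conditional mean one, since both labels are fixed before the fair coin is tossed. Thus $\E\Pi=1$.

Now condition on all draws and coins, which determine $Z$, $N$, $N'$ and $Y(s)$. Consider the run of the labeller that flips exactly in two cases: when the default is $1$ and $h(Z)\le0$, and when the default is $0$ and $h(Z)\ge s$. In this run $Z$ always stays in $P$, so $\fat_s(P)\ge0$ throughout. By \eqref{soa}, each flip lowers $\fat_s(P)$. The run therefore has at most $m$ flips, and its conditional probability is at least $\rho^m(1-\rho)^{N+N'}$.

In this run every real draw is labelled $0$, and every ghost draw counted by $Y(s)$ is labelled $1$. So $\Pi\ge2^{Y(s)}$, and consequently
\[
\E\big[2^{Y(s)}\rho^m(1-\rho)^{N+N'}\big]\le\E\Pi=1 .
\]
Jensen's inequality, together with $-\log_2(1-\rho)\le2\rho$ and $\E N'=\E N$, gives \eqref{one-scale}.

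\emph{Step 3: summing over scales.} Apply \eqref{one-scale} at scale $s_j$ with $\rho_j=4^{-j}/16$. Then $\log_2(1/\rho_j)=2j+4$ and $\sum_j4\rho_js_j=\gamma/4$. Inequality \eqref{layers} becomes
\[
S\le\frac{3\gamma}4\,\E N+\sum_{j\ge0}(2j+4)\,s_j\fat(s_j).
\]
The first term on the right is at most $3S/4$, and the lemma follows.
\end{proof}

When $d$ is small, a volume argument disposes of the fine scales. It uses Gr\"unbaum's inequality in the following form: under a log-concave density on $\mathbb R^d$, every halfspace containing the mean has probability at least $1/e$ \citep[Lemma 5.12]{lv07}.

\begin{lemma}\label{volume}
For every $\gamma>0$, we have $W(0)\le W(\gamma)+6d\sqrt{D_g\gamma}$. In particular, $W(0)\le6dD_g$.
\end{lemma}
\begin{proof}
Fix a martingale tree and $s>0$. Let $\mathbb B$ be the closed unit ball of $\|\cdot\|_g$, and put
\[
\hat C_v=C_v+s\mathbb B,\qquad \psi(v)=\min_{\xi\in\mathbb R^d}\ \ln\int_{\hat C_v}e^{\langle\xi,y-z_v\rangle}\,dy .
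\]
We have $z_v+s\mathbb B\subseteq\hat C_v\subseteq z_v+(D_g+s)\mathbb B$. The first inclusion shows that the minimum is attained and, by Jensen's inequality, that $\psi(v)\ge\ln\vol(s\mathbb B)$. The second, with $\xi=0$, gives $\psi(v)\le\ln\vol((D_g+s)\mathbb B)$.

Let $\xi$ be the minimizer at $v$. Let $\nu$ be the probability measure on $\hat C_v$ with density proportional to $e^{\langle\xi,y\rangle}$. It is log-concave, and by first-order optimality its mean is $z_v$. Using the same $\xi$ at a child $w$ gives
\[
\psi(w)\le\psi(v)+\langle\xi,z_v-z_w\rangle+\ln\nu(\hat C_w).
\]
The middle term has mean zero over $w$, and the last term is nonpositive. If $c_w>s$, then some halfspace contains $z_v$ and misses $\hat C_w$, so the last term is at most $\ln(1-1/e)\le-1/3$. Summing along the random path,
\[
\E\,\#\{w:c_w>s\}\le3d\ln(1+D_g/s)\le3d\sqrt{D_g/s}.
\]
Integrating over $s\in(0,\gamma)$ gives $\E\sum_w\min\{c_w,\gamma\}\le6d\sqrt{D_g\gamma}$. The first claim follows from $c_w=(c_w-\gamma)^++\min\{c_w,\gamma\}$. For the second, take $\gamma=D_g$.
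\end{proof}

We now choose $\gamma=4\Gamma_T/T$. If $s\ge\gamma/2$, then $sT>\Gamma_T$, so the definition of $\Gamma_T$ forces $\fat(s)<T$ and $s\fat(s)\le\Gamma_T$. Recall also that $\fat(s)=0$ for $s>D_g$. For any $\gamma'\ge\gamma$, Lemma~\ref{range-B} therefore gives
\begin{equation}\label{W-Gamma}
W(\gamma')\le8\Gamma_T\sum_{0\le j\le\log_2(2D_g/\gamma')}(j+2)\le4\Gamma_T\Big(3+\big(\log_2(2D_g/\gamma')\big)^+\Big)^2 .
\end{equation}
Taking $\gamma'=\gamma$ and using $\Gamma_T\ge D_g$, we get $W(\gamma)\le4\Gamma_T(3+\log_2T)^2$.

Next take $\gamma'=\max\{\gamma,D_g/d^2\}$. Then $W(\gamma)\le W(\gamma')+6D_g$. This is trivial if $\gamma'=\gamma$, and otherwise it follows from $W(\gamma)\le W(0)$ and Lemma~\ref{volume}. By \eqref{W-Gamma}, $W(\gamma)\le4\Gamma_T(4+2\log_2d)^2+6D_g$.

With $L=\log_2(4\min\{d,T\})\ge2$, the two estimates together show that
\[
D_g+W(\gamma)\le16\Gamma_TL^2+7\Gamma_T\le18\Gamma_TL^2 .
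\]
By \eqref{ccv-W}, $\CCV_T\le4\Gamma_T+54\Gamma_TL^2\ln(60T)\le55\Gamma_TL^2\ln(60T)$.

A sharper bound holds if $\fat(s)\le(\kappa/s)^p$ for all $s>0$, where $p>1$. The series in Lemma~\ref{range-B} then converges geometrically, so $W(\gamma)=O_p(\kappa^p\gamma^{1-p})$. Also $D_g\le\kappa$, because $\fat(D_g)\ge1$. With $\gamma=\kappa(\ln(60T)/T)^{1/p}$, every term of \eqref{ccv-W} is $O_p(\kappa T^{1-1/p}(\log T)^{1/p})$. We have proved our main result.

\begin{theorem}\label{main}
For every geometry and every horizon $T\ge1$, Algorithm~\ref{alg} with the regularizers \emph{(R1)} and $\gamma=4\Gamma_T/T$ guarantees
\begin{align*}
\Reg_t&\le7R_T\qquad\forall t\le T,\\
\CCV_T&\le55\,\Gamma_T\ln(60T)\log_2^2\big(4\min\{d,T\}\big)\ \le\ 110\,V_T\ln(60T)\log_2^2\big(4\min\{d,T\}\big).
\end{align*}
Moreover:
\begin{enumerate}
\item[(a)] Suppose that $\|\cdot\|_f=G\|\cdot\|_2$ and $\X$ has Euclidean diameter $D$. With \emph{(R2)}, the same CCV bound holds and $\Reg_t\le GD(\sqrt{2t}+2)$ for all $t\le T$. If the costs are also $\mu$-strongly convex, then with \emph{(R3)} the same CCV bound holds and $\Reg_t\le\frac32GD+\frac{G^2}{2\mu}(1+\ln t)$.
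\item[(b)] Suppose that $\fat(s)\le(\kappa/s)^p$ for all $s>0$, where $p>1$. With $\gamma=\kappa(\ln(60T)/T)^{1/p}$, the regret bounds are unchanged and
\[
\CCV_T=O_p\big(\kappa\,T^{1-1/p}(\log T)^{1/p}\big).
\]
\end{enumerate}
\end{theorem}

\paragraph{Remarks:} By Lemma~\ref{basic}, every policy has worst-case CCV at least $\Gamma_T/2$, whatever its regret. So in every geometry, $\Gamma_T$ determines the best CCV attainable with regret $7R_T$, up to a factor $O(\log T\log^2\min\{d,T\})$. The CCV bound does not involve the norm $\|\cdot\|_f$, and the regret bound does not involve $\|\cdot\|_g$.

\subsection{Bounding the CCV in the Euclidean setting}

We now evaluate Theorem~\ref{main} in the setting of \eqref{sv-bound}. The entropy number $e_k$ is the infimum of the radii $r$ such that $2^{k-1}$ Euclidean balls of radius $r$ cover $\X$.

\begin{lemma}\label{entropy}
Let $\|\cdot\|_g=G\|\cdot\|_2$. If $m\ge1$ is an integer and $\fat(s)\ge m$, then $s^2m\le18\,G^2e_{\lceil m/36\rceil}^2$.
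\end{lemma}
\begin{proof}
By scaling, let $G=1$. Let $\omega\in\{0,1\}^m$ be a uniformly random path in an $s$-shattered tree, with witness $z_\omega$. Put $\tilde z=z_\omega+s\zeta$, where $\zeta$ is an independent standard Gaussian vector. We bound the mutual information $I(\omega;\tilde z)$, in nats, from both sides.

Given $\omega_1,\dots,\omega_{i-1}$, let $h$ be the test at the node reached. Comparing $h(\tilde z)$ with $s/2$ recovers $\omega_i$, with error probability at most $\Pr[\mathcal N(0,1)\ge1/2]<1/3$. The binary entropy of $1/3$ is less than $\ln2-1/18$. Fano's inequality and the chain rule give $I(\omega;\tilde z)\ge m/18$.

Let $k=\lceil m/36\rceil$ and $r>e_k$. Cover $\X$ by $2^{k-1}$ balls of radius $r$, and let $J$ index the first ball containing $z_\omega$. The entropy of $J$ is at most $m/36$. Given $\omega$, the Kullback--Leibler divergence of the law of $\tilde z$ from the same Gaussian centered at the center of ball $J$ is at most $r^2/(2s^2)$. Thus $I(\omega;\tilde z\mid J)\le r^2/(2s^2)$, and
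\[
\frac m{18}\le I(\omega;\tilde z)\le\frac m{36}+\frac{r^2}{2s^2}.
\]
Letting $r\downarrow e_k$ completes the proof.
\end{proof}

Since $m\le36\lceil m/36\rceil$ and $18\cdot36<26^2$, the lemma gives $\Gamma_T\le26\,G\max_{k\le T}\sqrt k\,e_k$. If $e_k\le\kappa k^{-\alpha}$ for all $k$, where $0\le\alpha<1/2$, it also gives $\fat(s)\le(26G\kappa/s)^{2/(1+2\alpha)}$. Theorem~\ref{main} now yields the following.

\begin{corollary}\label{euclid}
In the Euclidean setting, Algorithm~\ref{alg} attains $\Reg_t\le GD(\sqrt{2t}+2)$ for all $t\le T$, together with
\[
\CCV_T=O\Big(G\,\max_{k\le T}\sqrt k\,e_k\cdot\log T\,\log^2\min\{d,T\}\Big).
\]
If $e_k\le\kappa k^{-\alpha}$ for all $k$, where $0\le\alpha<1/2$, then it attains the same regret together with
\[
\CCV_T=O_\alpha\big(G\kappa\,T^{1/2-\alpha}(\log T)^{1/2+\alpha}\big).
\]
\end{corollary}

Standard entropy estimates make these bounds explicit.
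\begin{enumerate}
\item \emph{Any set.} Since $e_k\le D$, the case $\alpha=0$ gives $\CCV_T=O(GD\sqrt{T\log T})$.
\item \emph{Small Gaussian width.} Let $\gw(\X)=\E\sup_{x\in\X}\langle\zeta,x\rangle$. Sudakov's inequality states that $\sqrt k\,e_k=O(\gw(\X))$ \citep[Section 7.4]{vershynin18}. Hence
\[
\CCV_T=O\big(G\gw(\X)\log T\log^2\min\{d,T\}\big).
\]
We always have $\gw(\X)\le D\sqrt d$. For a polytope with $N$ vertices, $\gw(\X)\le D\sqrt{2\ln N}$.
\item \emph{The unit $\ell_p$ ball, $1<p<2$.} Here $e_k=O_p\big((\log(2d)/k)^{1/p-1/2}\big)$ \citep{schutt84}, so $\CCV_T=\tilde O_p(GT^{1-1/p})$. For $d\ge T$ the ball contains a $T$-dimensional cube of side $2T^{-1/p}$, and Lemma~\ref{basic} gives $V_T\ge GT^{1-1/p}$.
\item \emph{The ellipsoid $\mathcal E_\alpha=\{x\in\mathbb R^d:\sum_ii^{2\alpha}x(i)^2\le1\}$}, where $x(i)$ is the $i$th coordinate and $0\le\alpha<1/2$. An ellipsoid with semi-axes $\sigma_1\ge\sigma_2\ge\cdots$ has $e_k=O\big(\sup_n2^{-(k-1)/n}(\sigma_1\cdots\sigma_n)^{1/n}\big)$ \citep{gks87}. As $(n!)^{1/n}\ge n/e$, this gives $e_k=O(k^{-\alpha})$. Hence $\CCV_T=O_\alpha(GT^{1/2-\alpha}(\log T)^{1/2+\alpha})$ in every dimension.
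\end{enumerate}

\subsection{Matching lower bounds}

The factor $\ln(60T)$ in \eqref{ccv-W} reflects a real effect of the costs. By raising the stakes geometrically, the adversary can make the learner solve a fresh feasibility problem in each of about $\log T$ phases. Let $\mathbf e_i$ denote the coordinate vectors.

\begin{lemma}\label{phases}
Suppose that both norms are at least $\|\cdot\|_\infty$. Let $\Lambda,n$ be positive integers with $M=\lfloor T/\Lambda\rfloor\ge2n$, and let $0<s\le a$. Suppose that $\X$ contains
\[
a\,\mathbf e_k+s\sum_{i=\Lambda+1}^{\Lambda+n}\epsilon_i\mathbf e_i\qquad\text{for all }k\le\Lambda\text{ and all signs }\epsilon_i=\pm1 .
\]
Then any policy that guarantees $\Reg_T\le17^{-\Lambda}aM$ has $\CCV_T\ge\Lambda ns/6$ on some input.
\end{lemma}
\begin{proof}
The adversary plays phases $k=1,\dots,\Lambda$ of $M$ rounds each, followed by zero functions. Throughout phase $k$, the cost is $f_t(x)=17^{k-\Lambda}(a-x(k))^+$.

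On a round of phase $k$, it makes a \emph{cut} if $x_t(k)\ge3a/4$ and it has made fewer than $n$ cuts in this phase. To do so, it takes a coordinate $i\in\{\Lambda+1,\dots,\Lambda+n\}$ not yet used in the phase, and a sign $\epsilon_{k,i}$ with $\epsilon_{k,i}x_t(i)\le0$. It then reveals
\[
g_t(x)=\frac13\Big(s\Big(\frac{2x(k)}a-1\Big)-\epsilon_{k,i}\,x(i)\Big).
\]
This function is $1$-Lipschitz, and $g_t(x_t)\ge s/6$. On all other rounds $g_t=0$.

Let $u_k=a\mathbf e_k+s\sum_i\epsilon_{k,i}\mathbf e_i$, with unused signs set to $1$. This point satisfies the cuts of phase $k$ with equality. It also satisfies the cuts of each earlier phase $j$, because $u_k(j)=0$ and $|u_k(i)|=s$.

Suppose that some phase $k$ ends with fewer than $n$ cuts. The adversary then stops, and reveals only zero functions afterwards. On at least $M/2$ rounds of that phase $x_t(k)<3a/4$, so the policy has paid at least $17^{k-\Lambda}aM/8$. The feasible point $u_k$ pays only
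\[
aM\sum_{j<k}17^{j-\Lambda}\le17^{k-\Lambda}aM/16 .
\]
The regret is then at least $17^{1-\Lambda}aM/16>17^{-\Lambda}aM$, a contradiction. Hence every phase has $n$ cuts. The point $u_\Lambda$ is feasible, and $\CCV_T\ge\Lambda ns/6$.
\end{proof}

Fix $\beta\in(0,1)$ and take $\Lambda=\lfloor(1-\beta)\ln T/6\rfloor$, so that $17^{-\Lambda}\ge T^{-(1-\beta)/2}$. If $a\ge1/(2\sqrt\Lambda)$, then $17^{-\Lambda}aM\ge T^\beta$ for all large $T$. We apply the lemma to two sets.

For $\mathcal E_\alpha$ with $d\ge T$, take $n=\lfloor M/2\rfloor$, $a=\Lambda^{-\alpha}/2$ and $s=(\Lambda+n)^{-\alpha}/(2\sqrt n)$. The points in the lemma satisfy $\sum_ii^{2\alpha}x(i)^2\le\frac14+\frac14$, so they lie in $\mathcal E_\alpha$. The bound $\Lambda ns/6$ has order $\Lambda(T/\Lambda)^{1/2-\alpha}$.

For the cube $[-1,1]^d$, with both norms equal to $\|\cdot\|_\infty$ and $\ln T\le d\le\sqrt T$, take $a=s=1$ and $n=\lfloor d/2\rfloor$. The bound has order $d\log T$. In the other direction, $R_T=O(\sqrt{dT})$ by online gradient descent. Moreover, \eqref{ccv-W} with $\gamma=0$ and Lemma~\ref{volume} give $\CCV_T=O(d\log T)$.

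To compare this with $V_T$, we check that $V_T\le W(0)$ in every geometry. Let $\gamma=0$ and $B^\star(K)=\sup_{x\in K}B(K,x)$. Play $x_t\in K_{t-1}$ with $B(K_{t-1},x_t)\ge B^\star(K_{t-1})-\theta^2$. Then \eqref{glue-B} gives
\[
\dist(x_t,K_t)\le B^\star(K_{t-1})-B^\star(K_t)+\theta(1+D_g).
\]
Summing over $t$ and letting $\theta\downarrow0$ proves the claim. On the cube, Lemma~\ref{volume} thus gives $V_T\le12d$, while $\fat(2)\ge d$ and Lemma~\ref{basic} give $V_T\ge d$. We have shown the following.

\begin{theorem}\label{lower}
Fix $\beta\in(0,1)$ and $\alpha\in[0,1/2)$, and let $T$ be sufficiently large.
\begin{enumerate}
\item[(a)] In the Euclidean setting with $G=1$, $\X=\mathcal E_\alpha$ and $d\ge T$, every policy that guarantees $\Reg_T\le T^\beta$ has worst-case CCV
\[
\Omega_{\alpha,\beta}\big(T^{1/2-\alpha}(\log T)^{1/2+\alpha}\big).
\]
Algorithm~\ref{alg} attains this order with $O(\sqrt T)$ regret.
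\item[(b)] On $[-1,1]^d$, with both norms equal to $\|\cdot\|_\infty$ and $\ln T\le d\le\sqrt T$, we have $d\le V_T\le12d$. Every policy that guarantees $\Reg_T\le T^\beta$ has worst-case CCV $\Omega_\beta(V_T\log T)$. Algorithm~\ref{alg} attains this order with regret at most $7R_T=O(T^{3/4})$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

In every geometry, the two objectives of COCO can be met together almost as well as each can be met alone. The constraints cost a constant factor in regret, and the costs inflate the violation by at most $O(\log T\log^2\min\{d,T\})$. The first logarithm is necessary in general. We do not know whether the other two are needed relative to $V_T$. By \eqref{ccv-W}, a bound $W(\gamma)=O(V_T)$ for some $\gamma=O(V_T/T)$ would remove them. It also remains open for which sets a barrier of comparable range can be computed efficiently.

\appendix
\section{Appendix}

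\begin{table}[ht]
\caption{Worst-case guarantees for COCO with adversarial convex costs and constraints.}
\label{comp-table}
\begin{center}
\small
\begin{tabular}{llll}
\toprule
Reference & Regret & CCV & Decision set\\
\midrule
\citet{guo22} & $\sqrt T$ & $T^{3/4}$ & any\\
\citet{sv24} & $\sqrt T$ & $\sqrt T\log T$ & any\\
\citet{sv25} & $\tilde O(\sqrt{dT}+T^\beta)$ & $\tilde O(dT^{1-\beta})$ & any\\
\citet{bmv26} & $\sqrt T$ & $T^{1/3}$ & $d=2$\\
\citet{ss26} & $O_d(\sqrt T)$ & $O_d(\sqrt T)$ & any\\
\citet{sc26} & $\sqrt{dT}$ & $\sqrt{dT}$ & any\\
\midrule
\textbf{This paper} & $R_T$ & $V_T\log T\log^2\min\{d,T\}$ & any, in any norms\\
\textbf{This paper} & $\sqrt T$ & $\min\{\sqrt{T\log T},\ \sqrt d\log^2d\,\log T\}$ & any\\
\textbf{This paper} & $\sqrt T$ & $\sqrt{\log N}\log^3T$ & $N$ vertices\\
\textbf{This paper} & $\sqrt T$ & $\tilde O(T^{1-1/p})$ & $\ell_p$ ball, $1<p<2$\\
\textbf{This paper} & $\sqrt T$ & $T^{1/2-\alpha}(\log T)^{1/2+\alpha}$ & $\mathcal E_\alpha$, $0\le\alpha<1/2$\\
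\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Notes:}
\begin{enumerate}
\item Entries are upper bounds up to constants. All rows but the first row of this paper refer to the Euclidean setting, with $G$ and $D$ suppressed.
\item $\tilde O$ hides logarithms of $d$ and $T$, and $O_d$ hides a constant depending on $d$. The parameter $\beta\in[0,1]$ is tunable.
\item The row of \citet{sc26} is stated with the $O(\sqrt d)$-competitive chaser of \citet{clw26}.
\item $R_T$ is the minimax regret without constraints, and $V_T$ is the minimax CCV without costs, both in the given geometry.
\end{enumerate}

\end{document}
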